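\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[a4paper,margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Distribution Mismatch, Model Misspecification\\ and the Price of Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an equivalence between learning under a mismatch of the training and test distributions and learning, without mismatch, with an exponentially small failure probability $\delta$. Take any model and any bounded risk, and allow mixtures of hypotheses as outputs. For all but countably many accuracies, the sample complexity divided by $\log(1/\delta)$ tends to $1/\gamma^*$, where $\gamma^*$ is the supremum of the KL mismatches under which that accuracy is attainable from finitely many samples. No stability, compactness or dimension assumption is made. Quantitatively, an algorithm that tolerates mismatch $\gamma$ with $m$ samples can be amplified, at a fixed additive loss in accuracy, using $(1+o(1))\log(1/\delta)/\gamma+O(m\sqrt{\log(1/\delta)})$ samples. The second term cannot be improved in general. For tests and for estimators in complete separable metric spaces, it is enough to tolerate $\chi^2$-perturbations with likelihood ratio at most two, at the cost of constant factors in sample size and accuracy. This second construction is not computationally efficient. It gives an estimator of the mean of a second-order kernel that attains the Hanson--Wright rate under a finite variance assumption alone, for $\delta\ge e^{-cn}$.
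\end{abstract}

\section{Introduction}

Suppose that a laboratory has a statistical procedure that is usually correct when the data follow a given model. A regulator asks that it fail with probability at most $10^{-9}$. A hospital asks that it keep working when the patients who supply the data differ somewhat from the population in the model. The first request concerns unlucky samples from the right distribution. The second concerns typical samples from a wrong one.

A procedure that meets the first request also tolerates some mismatch, by a change of measure. The converse is less clear. A sample can be unlucky in many ways, and conditioned on a rare event its entries need not resemble independent draws from any distribution. In this paper we prove the converse, find the exact rate of exchange between the two requests, and determine the worst-case cost of the conversion.

\textbf{Confidence under distribution mismatch:}
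Repeating an $m$-sample algorithm on disjoint batches reduces its failure probability to $\delta$ with $O(m\log(1/\delta))$ samples. Suppose that the risk lies in $[0,1]$ and that the algorithm tolerates a KL mismatch $\gamma$. Theorem \ref{thm:upper} shows that averaging it over overlapping subsamples needs only
\[
\frac1\gamma\log\frac{2}{\eta\delta}+\frac{5m}{\eta}\sqrt{\log\frac1\delta}
\]
samples, where $\eta$ is the loss in accuracy. Theorem \ref{thm:exact} shows that the best $\gamma$ gives the exact coefficient of $\log(1/\delta)$ in every such problem, for all but countably many accuracies. Theorem \ref{thm:tight} gives a problem in which the second term is necessary.

KL balls have long been known to govern error exponents \cite{chernoff,hoeffding,puhalskii,vanparys}. These results use finite alphabets or topological assumptions, under which it suffices to ask what can be inferred from the perturbed distribution itself. Example \ref{ex:names} shows that this question gives the wrong exponent in general. Sanov theorems for U-statistics \cite{eichelsbacher} treat a fixed kernel and a fixed distribution, whereas a sample complexity bound must be uniform over the model. Links between robustness and high confidence are also known for mean estimation \cite{prasad,hlz,dkp} and for private algorithms \cite{georgiev}.

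The closest work is that of Blanc and Valiant \cite{blancvaliant}, following \cite{blmt}. They use subsampling to convert robustness against oblivious contamination into robustness against adaptive contamination, with a sample size polynomial in $m$ and, in general, in the logarithm of the alphabet size. Like theirs, our proof of Theorem \ref{thm:upper} removes dependence by conditioning on a few samples. This device is known from \cite{ahlswede,raghavendra} and from information-theoretic de Finetti theorems \cite{berta}. We apply it to the law of the sample conditioned on failure, in the manner of Csisz\'ar \cite{csiszar}.

\textbf{Model misspecification:}
Masiha, Gohari, Yassaee and Aref \cite{masiha} asked how the sample complexity grows when a model $\cP$ is enlarged to its KL neighborhood $\cP_\gamma$. They gave upper bounds for uniformly stable algorithms. For losses in $[0,1]$, Corollary \ref{cor:mis} answers the question in both directions without a stability assumption. Up to an additive $\sqrt{2\gamma}$ in accuracy, a term also present in \cite{masiha}, and apart from the boundary case, $\cP_\gamma$ is learnable exactly when the sample complexity of $\cP$ grows more slowly than $\log(1/\delta)/\gamma$.

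\textbf{Mild mismatch:}
Many procedures are analyzed by Chebyshev's inequality. Such an analysis usually survives a bounded reweighting of the distribution, but not a general KL perturbation. Theorem \ref{thm:mild} shows that this weaker property already gives the amplification above, up to constants, for tests and for estimators in metric spaces. Subsampling fails here, and we replace it with a game in which two players veto data points. The dependence $\sqrt{\log(1/\delta)}$ was previously obtained for particular testing problems by separate analyses \cite{huangmeyn,dgpp,dgkpp}. Theorem \ref{thm:mild} recovers the optimal bound for identity testing from a constant-confidence tester. It also improves the median-of-means bound of Joly and Lugosi \cite{joly} for heavy-tailed U-statistics of order two.

\textbf{Organization:}
Section \ref{sec:mismatch} treats mismatch, Section \ref{sec:mis} treats misspecification, and Section \ref{sec:mild} treats mild mismatch. The proofs are collected in Section \ref{sec:proofs}.

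\textbf{Notation and preliminaries:}
Logarithms are natural, and $c,C$ denote positive universal constants. We write $D(\nu\|\mu)$, $\chi^2(\nu\|\mu)$ and $\|\nu-\mu\|_{TV}$ for the KL divergence, the $\chi^2$-divergence and the total variation distance. We put $h(\nu,\mu)=1-\int\sqrt{d\nu\,d\mu}$. Recall that
\[
\|\nu-\mu\|_{TV}\le\sqrt{D(\nu\|\mu)/2},\qquad \|\nu-\mu\|_{TV}\le\sqrt{2h(\nu,\mu)},\qquad h(\nu,\mu)\le D(\nu\|\mu)/2 .
\]
We use the Donsker--Varadhan inequality $\E_Q\phi\le D(Q\|P)+\log\E_Pe^{\phi}$. For an event $B$, the choice $\phi=\log(1/\delta)\mathbf 1_B$ gives
\begin{equation}\label{eq:change}
Q(B)\le\frac{D(Q\|P)+\log2}{\log(1/\delta)}\qquad\text{whenever }P(B)\le\delta .
\end{equation}
The next lemma is a discrete form of the Hellinger process bound \cite{jacod}.

\begin{lemma}\label{lem:block}
Let $P$ be the law of $(X_1,\dots,X_b)$, and let $P_s$ be the conditional law of $X_s$ given the past. For any distribution $\alpha$ and any $\xi\in(0,1)$,
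\[
\|P-\alpha^{\otimes b}\|_{TV}\le\sqrt{2\xi}+\frac1\xi\,\E\sum_{s=1}^b h(P_s,\alpha).
\]
\end{lemma}
\begin{proof}
Let $P'$ use the kernel $P'_s=P_s$ as long as $\sum_{t\le s}h(P_t,\alpha)\le\xi$, and $P'_s=\alpha$ afterwards. By Markov's inequality, $\|P-P'\|_{TV}$ is at most the second term. Put $\rho_s=1-h(P'_s,\alpha)$. The kernels $\sqrt{dP'_s\,d\alpha}/\rho_s$ define a probability measure, and $\prod_s\rho_s\ge1-\xi$ along every path. Hence $\int\sqrt{dP'\,d\alpha^{\otimes b}}\ge1-\xi$, and $\|P'-\alpha^{\otimes b}\|_{TV}\le\sqrt{2\xi}$.
\end{proof}

\section{Confidence under distribution mismatch}\label{sec:mismatch}

\subsection{Problem Definition}

A \emph{task} consists of a family $\cP$ of distributions on a measurable space $\cZ$, a measurable hypothesis space $\cW$, and a risk $\R(\mu,w)\in[0,1]$ that is measurable in $w$. For a loss $\ell:\cW\times\cZ\to[0,1]$, one takes the excess risk
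\begin{equation}\label{eq:excess}
\R(\mu,w)=L_\mu(w)-\inf_{w'}L_\mu(w'),\qquad L_\mu(w)=\E_\mu\,\ell(w,Z).
\end{equation}
For testing or estimation, one takes the indicator of an unacceptable answer. An algorithm is a Markov kernel from samples to $\cW$.

We say that an $m$-sample algorithm $\A$ \emph{has accuracy $\epsilon$ under mismatch $\gamma$} if
\[
\E\,\R(\mu,\A(S'))\le\epsilon,\qquad S'\sim(\mu')^{\otimes m},
\]
for every test distribution $\mu\in\cP$ and every training distribution $\mu'$ with $D(\mu'\|\mu)\le\gamma$. Let $m(\cP,\gamma,\epsilon)$ be the least such $m$, and let
\[
\gamma^*(\epsilon)=\sup\{\gamma>0:\ m(\cP,\gamma,\epsilon)<\infty\},\qquad \sup\emptyset=0 .
\]

For high-confidence guarantees we also allow the output to be a \emph{mixture}, that is, a distribution $q$ on $\cW$ with risk $\R(\mu,q)=\int\R(\mu,w)\,q(dw)$. In a learning problem a mixture is a randomized predictor. For a convex loss it can be replaced by its mean, and for a test by its majority vote. Let $n(\cP,\epsilon,\delta)$ be the least $n$ for which some algorithm with mixture outputs satisfies
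\[
\PP\big[\R(\mu,\A(S))>\epsilon\big]\le\delta,\qquad S\sim\mu^{\otimes n},
\]
for every $\mu\in\cP$. This quantity involves no mismatch.

\subsection{Upper bound on the sample complexity}

Given an $m$-sample algorithm $\A$ and a sample $S$ of size $n\ge m$, let $\bar\A(S)$ be the following mixture: run $\A$ on the entries of $S$ at a uniformly random ordered $m$-tuple of distinct positions.

\begin{theorem}\label{thm:upper}
Suppose that $\A$ uses $m$ samples and has accuracy $\epsilon$ under mismatch $\gamma>0$. Let $0<\eta\le1$, $0<\delta\le1/e$ and
\begin{equation}\label{eq:upper}
n\ge\frac1\gamma\log\frac2{\eta\delta}+\frac{5m}{\eta}\sqrt{\log\frac1\delta}.
\end{equation}
Then $\PP[\R(\mu,\bar\A(S))>\epsilon+\eta]\le\delta$ for every $\mu\in\cP$ and $S\sim\mu^{\otimes n}$.
\end{theorem}
The proof is in Section \ref{pf:upper}.

\begin{remark}
The algorithm $\bar\A$ needs no knowledge of $\cP$, $\R$ or $\gamma$. For a loss in $[0,1]$, it is uniformly stable with coefficients $m/n$. By Hoeffding's inequality, it can be replaced by the empirical mixture of $O(\eta^{-2}\log(1/\delta))$ independent draws from $\bar\A(S)$, at the cost of doubling $\eta$ and $\delta$. The conversion is therefore efficient.
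\end{remark}

\begin{remark}
The generalization bound of \cite{masiha} depends on the mismatch plus the mutual information per sample. The same sum controls data reuse in general. Take a countable family of tasks that satisfy the hypothesis of Theorem \ref{thm:upper} for a common model, and let a task $T$ be chosen after looking at $S'\sim(\mu')^{\otimes n}$. Apply \eqref{eq:change} with $P=P_T\otimes\mu^{\otimes n}$. The averaged algorithm for task $T$, run on the same data, has risk above $\epsilon+\eta$ with probability at most
\[
\frac{nD(\mu'\|\mu)+I(T;S')+\log2}{\log(1/\delta)} .
\]
\end{remark}

\subsection{Lower bounds on the sample complexity}

The leading constant in \eqref{eq:upper} is exact. We write $\gamma^*(\epsilon\pm)$ for the one-sided limits of the nondecreasing function $\gamma^*$, and use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{theorem}\label{thm:exact}
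For every task and every $\epsilon\in(0,1)$,
\[
\frac1{\gamma^*(\epsilon+)}\le\liminf_{\delta\to0}\frac{n(\cP,\epsilon,\delta)}{\log(1/\delta)}
\le\limsup_{\delta\to0}\frac{n(\cP,\epsilon,\delta)}{\log(1/\delta)}\le\frac1{\gamma^*(\epsilon-)} .
\]
In particular, for all but countably many $\epsilon$, the limit exists and equals $1/\gamma^*(\epsilon)$.
\end{theorem}
The proof is in Section \ref{pf:exact}.

For a binary test, majority voting shows that $\gamma^*$ is constant on $(0,1/2)$ and that $n(\cP,1/3,\delta)$ is the ordinary sample complexity. This gives the following statement.

\begin{corollary}
Let $\cP_0$ and $\cP_1$ be arbitrary disjoint families of distributions. Let $n(\delta)$ be the number of samples needed to test one against the other with both error probabilities at most $\delta$. Then $n(\delta)/\log(1/\delta)\to1/\gamma^*$ as $\delta\to0$. Here $\gamma^*$ is the supremum of the radii at which the KL neighborhoods of $\cP_0$ and $\cP_1$ can be distinguished, with error at most $1/3$, by a test of some fixed finite sample size.
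\end{corollary}

For two single distributions, $\gamma^*$ is the radius at which the two balls meet, which is the Chernoff information \cite{chernoff}. In general, $\gamma^*$ cannot be computed by asking only what the training distribution identifies. The next example follows an idea of Ben-David, Bie, Kamath and Lechner \cite{bendavid}.

\begin{example}\label{ex:names}
The unknown is a binary string $s$ of arbitrary finite length $M$. A sample is $(u,j,s_j)$, where $j$ is uniform on $[M]$ and, independently, $u=s$ with probability $p$ and $u$ is empty otherwise. The task is to predict $s_j$ from $j$ under the $0$--$1$ loss.

If $\gamma<-\log(1-p)$, every admissible $\mu'$ reveals $s$ with probability bounded away from zero. If $\gamma\ge-\log(1-p)$, then $\mu'$ may condition on $u$ being empty. As $M$ is unbounded, no finite sample then gives accuracy below $1/2$. So $\gamma^*(\epsilon)=-\log(1-p)$ for $0<\epsilon<1/2$, and this can be arbitrarily small. Yet a learner who is told $\mu'$ knows at least a fraction $e^{-\gamma}$ of $s$, and attains risk at most $\gamma/2$ for every $p$.
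\end{example}

The second term in \eqref{eq:upper} is also necessary.

\begin{theorem}\label{thm:tight}
For every sufficiently large integer $k$, there is a classification problem with the $0$--$1$ loss, on a finite instance space, such that $m(\cP,1/200,1/100)\le C\sqrt k$ and
\[
n(\cP,1/4,\delta)\ge\min\Big\{\sqrt{k\log\tfrac1{4\delta}},\ \tfrac k2\Big\}\qquad\text{for all }0<\delta<1/4 .
\]
\end{theorem}
The proof is in Section \ref{pf:tight}.

\begin{remark}\label{rem:quad}
Fix $\eta$ and let $m\gamma$ be large. By Theorem \ref{thm:upper}, failure probability $e^{-n\gamma/2}$ is reached with $n=O(m^2\gamma)$ samples. By Theorem \ref{thm:tight}, order $m^2\gamma$ samples may be needed, for any $\gamma\le1/200$ and provided $n\gamma$ exceeds a constant. In the other direction, \eqref{eq:change} turns failure probability $e^{-n\gamma/2}$ into tolerance of a mismatch of order $\eta\gamma$ with the same $n$ samples. So the two sample complexities differ at most quadratically, and this gap occurs.
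\end{remark}

\section{Learning under Model Misspecification}\label{sec:mis}

Under misspecification, the training and test data both come from one distribution in
\[
\cP_\gamma=\{\mu':\ D(\mu'\|\mu)\le\gamma\text{ for some }\mu\in\cP\}.
\]
The sample complexity for expected excess risk $\epsilon$ is then $m(\cP_\gamma,0,\epsilon)$. For the risk \eqref{eq:excess},
\[
|\R(\mu',w)-\R(\mu,w)|\le2\|\mu'-\mu\|_{TV}\le\sqrt{2\gamma}.
\]
Combining this with Theorem \ref{thm:upper}, Theorem \ref{thm:exact} and \eqref{eq:change}, respectively, gives the three parts of the next result.

\begin{corollary}\label{cor:mis}
Let the loss take values in $[0,1]$, and let $\cP$ be any model. Let $\gamma>0$ and $\epsilon,\eta\in(0,1)$, and put $\epsilon'=\epsilon+\eta+\sqrt{2\gamma}$.
\begin{enumerate}
\item If $m=m(\cP_\gamma,0,\epsilon)$ is finite, then for all $\delta\le1/e$,
\[
n(\cP,\epsilon',\delta)\le\Big\lceil\frac1\gamma\log\frac2{\eta\delta}+\frac{5m}\eta\sqrt{\log\frac1\delta}\Big\rceil .
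\]
\item If $\liminf_{\delta\to0}n(\cP,\epsilon,\delta)/\log(1/\delta)<1/\gamma$, then $m(\cP_\gamma,0,\epsilon')$ is finite.
\item If $\gamma\,n(\cP,\epsilon,\delta)+\log2\le\eta\log(1/\delta)$ for some $\delta$, then $m(\cP_\gamma,0,\epsilon')\le n(\cP,\epsilon,\delta)$.
\end{enumerate}
\end{corollary}

The effect of misspecification can thus be read from the dependence of the well-specified sample complexity on $\delta$, up to the quadratic gap of Remark \ref{rem:quad}.

\section{Mild mismatch is enough}\label{sec:mild}

A KL ball contains distributions that make rare events far more likely. We now keep only the following small part of the ball:
\[
\mathcal B_\gamma(\mu)=\{\nu:\ \nu\le2\mu,\ \ \chi^2(\nu\|\mu)\le\gamma\}.
\]
Subsampling does not work under this assumption. Suppose that $\A$ fails exactly when it sees a certain point of probability $1/(10m)$. Then it is correct with probability at least $4/5$ throughout $\mathcal B_\gamma(\mu)$. But with probability $e^{-O(n/m)}$ the sample contains at least $n/m$ copies of that point, and most subsamples fail. A different construction succeeds.

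\begin{theorem}\label{thm:mild}
Let $(\cW,d)$ be a complete separable metric space, and let $\A$ be an $m$-sample algorithm with values in $\cW$. Let $0<\gamma\le1$, $0<\delta\le1/e$ and
\[
n\ge C\Big(m\sqrt{\log\frac1\delta}+\frac1\gamma\log\frac1\delta\Big).
\]
There is an $n$-sample algorithm $\hat\A$ with values in $\cW$, depending only on $\A$, $n$ and $\delta$, with the following property. For every distribution $\mu$, every $\theta\in\cW$ and every $\epsilon>0$, if
\begin{equation}\label{eq:mildhyp}
\PP_{S'\sim\nu^{\otimes m}}\big[d(\A(S'),\theta)\le\epsilon\big]\ge\tfrac23\qquad\text{for all }\nu\in\mathcal B_\gamma(\mu),
\end{equation}
then $\PP_{S\sim\mu^{\otimes n}}[d(\hat\A(S),\theta)>3\epsilon]\le\delta$.
\end{theorem}
The proof is in Section \ref{pf:mild}. The algorithm $\hat\A$ solves games of exponential size. Tests are the case $\cW=\{0,1\}$, $\epsilon=1/4$.

\begin{remark}
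Take $\log(1/\delta)=\max\{10,(m\gamma)^2\}$ and apply \eqref{eq:change}. With $n=O(m^2\gamma+1/\gamma)$ samples, $\hat\A$ is $3\epsilon$-accurate with probability at least $2/3$ under \emph{every} law $Q$ of the sample with $D(Q\|\mu^{\otimes n})\le cn\gamma$. So tolerance of mild i.i.d.\ mismatch yields tolerance of general KL mismatch, including dependent data.
\end{remark}

\begin{example}
Let $q$ be a known distribution on $[k]$. Acharya, Daskalakis and Kamath \cite{adk} distinguish $\chi^2(\nu\|q)\le c\alpha^2$ from $\|\nu-q\|_{TV}\ge\alpha/2$, with probability $2/3$, using $O(\sqrt k/\alpha^2)$ samples. Consider testing $\mu=q$ against $\|\mu-q\|_{TV}\ge\alpha$. Their test satisfies \eqref{eq:mildhyp} under both hypotheses with $\gamma=c\alpha^2$. Theorem \ref{thm:mild} gives error probability $\delta$ with
\[
O\Big(\frac{\sqrt{k\log(1/\delta)}+\log(1/\delta)}{\alpha^2}\Big)
\]
samples, which is the optimal bound of \cite{dgpp}.
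\end{example}

For a second application, let $g$ be a symmetric kernel on $\cZ^2$ with $\E\,g(Z,Z')^2<\infty$ for independent $Z,Z'\sim\mu$. Write its Hoeffding decomposition as
\[
g(z,z')=\theta+g_1(z)+g_1(z')+g_2(z,z').
\]
Let $\|g_1\|_2$ and $\|g_2\|_2$ be the $L^2$ norms. Let $\|g_2\|_{\rm op}$ be the norm of $g_2$ as an integral operator on $L^2(\mu)$.

\begin{corollary}\label{cor:hw}
For every symmetric kernel $g$, every $\delta\le1/e$ and every $n\ge C\log(1/\delta)$, there is an $n$-sample estimator $\hat\theta$ with the following property. For every $\mu$ under which $g$ has finite variance, with probability at least $1-\delta$,
\[
|\hat\theta-\theta|\le C\left(\|g_1\|_2\sqrt{\frac{\log(1/\delta)}n}+\|g_2\|_2\frac{\sqrt{\log(1/\delta)}}n+\|g_2\|_{\rm op}\frac{\log(1/\delta)}n\right).
\]
\end{corollary}
The proof is in Section \ref{pf:hw}. The right side is the Hanson--Wright bound for the Gaussian chaos that approximates the U-statistic of $g$. For the U-statistic itself, the inequality of \cite{glz} assumes boundedness and has further terms. When $g_1=0$, the finite-variance bound of \cite{joly} is of order $\|g_2\|_2\log(1/\delta)/n$. Corollary \ref{cor:hw} gains a factor of order $\min\{\sqrt{\log(1/\delta)},\|g_2\|_2/\|g_2\|_{\rm op}\}$ over it.

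\section{Proofs of the results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

Fix $\mu\in\cP$. Put $r=\log(1/\delta)\ge1$ and $f(z_1,\dots,z_m)=\E\,\R(\mu,\A(z_1,\dots,z_m))$. Then $U=\R(\mu,\bar\A(S))$ is the average of $f$ over all ordered $m$-tuples of distinct positions in $S$.

Suppose that the event $\{U>\epsilon+\eta\}$ has probability greater than $e^{-r}$. Let $Q$ be the law of $S=(Z_1,\dots,Z_n)$ conditioned on this event. Its density $q$ with respect to $\mu^{\otimes n}$ is symmetric and at most $e^r$. All expectations below are under $Q$.

Let $q_k$ be the density of $Z^k=(Z_1,\dots,Z_k)$, and let $\nu_k$ be the conditional law of $Z_{k+1}$ given $Z^k$. By symmetry, $\nu_k$ is also the conditional law of each later coordinate. Put $K=\lceil m\sqrt r/\eta\rceil$. Then \eqref{eq:upper} gives
\begin{equation}\label{eq:nK}
n\ge\frac{r+\log(2/\eta)}\gamma+2K+m .
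\end{equation}

We first show that $\nu_k$ usually lies in the KL ball. Given $Z^k$, the remaining coordinates have joint density at most $e^r/q_k(Z^k)$. Divergence from a product measure is at least the sum of the marginal divergences, so
\[
(n-k)D(\nu_k\|\mu)\le r-\log q_k(Z^k).
\]
Also $Q[q_k(Z^k)<\eta/2]\le\eta/2$. By \eqref{eq:nK},
\begin{equation}\label{eq:inball}
Q\big[D(\nu_k\|\mu)>\gamma\big]\le\eta/2\qquad\text{for all }k<K .
\end{equation}

Next we find $k<K$ for which the following $m$ coordinates are nearly independent. Let $e_k=\E D(\nu_k\|\mu)$. The sequence $\nu_k$ is a martingale, so $e_k$ is nondecreasing. The chain rule gives $\sum_{k<n}e_k\le r$. Hence $e_k\le r/(n-k)\le r/K$ for $k\le K+m$.

Let $Q_k$ be the conditional law of $(Z_{k+1},\dots,Z_{k+m})$ given $Z^k$. Its marginals all equal $\nu_k$, so
\[
\E D(Q_k\|\nu_k^{\otimes m})=\E D(Q_k\|\mu^{\otimes m})-me_k=\sum_{j=0}^{m-1}(e_{k+j}-e_k).
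\]
The sum of the right side over $0\le k<K$ telescopes and is at most $\sum_{j<m}jr/K\le m^2r/(2K)$. So for some $k<K$, Pinsker's and Jensen's inequalities give
\[
\E\|Q_k-\nu_k^{\otimes m}\|_{TV}\le\frac{m\sqrt r}{2K}\le\frac\eta2 .
\]
For this $k$, symmetry, \eqref{eq:inball} and the hypothesis on $\A$ yield
\[
\E U=\E f(Z_{k+1},\dots,Z_{k+m})\le\E\int f\,d\nu_k^{\otimes m}+\frac\eta2\le\epsilon+\eta .
\]
This is impossible, because $U>\epsilon+\eta$ almost surely under $Q$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{pf:exact}

For the upper bound, take $\epsilon_0<\epsilon$ and $\gamma<\gamma^*(\epsilon_0)$, and apply Theorem \ref{thm:upper} with $\eta=\epsilon-\epsilon_0$.

For the lower bound, suppose that the lower limit is less than $1/\gamma_1$. Then for infinitely many $n$ there is an algorithm $\A_n$ whose risk exceeds $\epsilon$ with probability at most $e^{-n\gamma_1}$, for every $\mu\in\cP$. It suffices to show that $m(\cP,\gamma,\epsilon+\eta)<\infty$ for all $\gamma<\gamma_1$ and $\eta>0$.

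Inequality \eqref{eq:change} only bounds the failure probability by about $\gamma/\gamma_1$. The law of large numbers for the log-likelihood ratio is not uniform over the ball either. We therefore choose the sample size at random among many scales.

Let $\mu\in\cP$ and $D(\mu'\|\mu)\le\gamma$. Put $\Delta=(\gamma_1-\gamma)/2$ and $\Lambda=\log(d\mu'/d\mu)(Z')$, where $Z'\sim\mu'$. Since $\PP[\Lambda<-t]\le e^{-t}$, we have $\E\Lambda_-\le1$, $\E\Lambda_-^2\le2$ and $\E\Lambda_+\le\gamma+1$. Let $\Lambda_i$ be the value of $\Lambda$ at the $i$-th training sample. A change of measure gives
\[
\PP\big[\R(\mu,\A_n(S'))>\epsilon\big]\le e^{-n\Delta}+\PP\Big[\sum_{i\le n}\Lambda_i>n(\gamma+\Delta)\Big].
\]
For $a>0$, the variable $\min\{\Lambda,an\}$ has mean at most $\gamma$ and second moment at most $an(\gamma+1)+2$. By a union bound and Chebyshev's inequality, the last probability is at most
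\[
n\,\PP[\Lambda>an]+\frac{a(\gamma+1)+2/n}{\Delta^2}.
\]
Choose available sample sizes $n_1,\dots,n_H$ with $n_{j+1}\ge2n_j$. Then $\sum_jn_j\mathbf 1[\Lambda>an_j]\le2\Lambda_+/a$.

Given $n_H$ samples, pick $j\in[H]$ uniformly, run $\A_{n_j}$ on the first $n_j$ samples, and draw a hypothesis from its output. The expected risk is at most
\[
\epsilon+e^{-n_1\Delta}+\frac{a(\gamma+1)+2/n_1}{\Delta^2}+\frac{2(\gamma+1)}{aH}.
\]
This bound does not depend on $\mu$ or $\mu'$. It is below $\epsilon+\eta$ if we take $a$ small and then $n_1$ and $H$ large. \qed

\subsection{Proof of Theorem \ref{thm:tight}}\label{pf:tight}

Let $M=10k$. For $s,b_1,\dots,b_k\in\mathbb F_2^M$, let $\mu_{s,b}$ be the law of
\[
Z=(i,\ x,\ b_i+xs,\ j,\ s_j),
\]
where $(i,x,j)$ is uniform on $[k]\times\{0,1\}\times[M]$. Let $\cP$ be the family of these laws and let $\cW=\mathbb F_2^M$. The loss of $w$ is one if $w_j$ differs from the last entry of $Z$, and zero otherwise. The excess risk is the normalized Hamming distance between $w$ and $s$.

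Suppose that $D(\mu'\|\mu_{s,b})\le1/200$. Then $\mu'\ll\mu_{s,b}$, so two samples with the same $i$ and different $x$ reveal $s$. Also $\|\mu'-\mu_{s,b}\|_{TV}\le1/20$, so at most $k/5$ pairs $(i,x)$ have probability below $1/(4k)$. For at least $k/2$ values of $i$, both pairs therefore have probability at least $1/(4k)$.

With a Poisson number of samples of mean $m/2$, the counts of different pairs are independent. That Poisson number is at most $m$ with probability at least $1/2$. Hence $m$ samples fail to reveal $s$ with probability at most
\[
2\exp\Big(-\frac k2\big(1-e^{-m/(8k)}\big)^2\Big).
\]
This is at most $1/100$ when $m=\lfloor C\sqrt k\rfloor$ and $k$ is large.

For the lower bound, let $n\le k/2$ and draw $s,b_1,\dots,b_k$ independently and uniformly. The $n$ observed values of $i$ are distinct with probability $\prod_{t<n}(1-t/k)\ge e^{-n^2/k}$. On this event, the vectors $b_i+xs$ are uniform and independent of $s$. Given the sample, at least $M-n$ bits of $s$ are then uniform. So any output has conditional expected risk at least $\frac12(1-\frac1{20})$, and its risk exceeds $1/4$ with conditional probability at least $1/4$. Some member of $\cP$ thus has failure probability at least $\frac14e^{-n^2/k}$, which proves the claim. \qed

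\subsection{Proof of Theorem \ref{thm:mild}}\label{pf:mild}

Put
\[
r=\log(2/\delta),\qquad b=40m,\qquad K=\lfloor n/(560b)\rfloor,\qquad N=2Kb,\qquad h_0=4000r/N .
\]
If $C$ is large enough, then
\begin{equation}\label{eq:params}
\frac n{560}\le N\le\frac n{280},\qquad N^2\ge2\cdot10^7b^2r,\qquad h_0\le10^{-3}\gamma,\qquad e^{-n/18}\le\frac\delta2 .
\end{equation}

\textbf{The algorithm.}
Replace each sample, independently with probability $1/2$, by a blank symbol $\perp$. The result $\bar S=(z_1,\dots,z_n)$ is i.i.d.\ from $\bar\mu$, the equal mixture of $\mu$ and the point mass at $\perp$. If there are fewer than $n/3$ blanks, output a fixed default point. By Hoeffding's inequality, this has probability at most $e^{-n/18}$.

Otherwise, consider the following game on $\bar S$, which lasts $N$ steps. A \emph{rule} specifies, for each step and each history of drawn indices, a set of undrawn non-blank indices to veto. Vetoes are permanent. Two players choose rules $\sigma$ and $\sigma'$. Step $t$ goes as follows.
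\begin{enumerate}
\item Both rules make their vetoes.
\item One of the $n_t=n-t+1$ undrawn indices is proposed, uniformly at random.
\item If it has not been vetoed, it is drawn. Otherwise a uniformly random undrawn blank index is drawn instead.
\end{enumerate}
At least $n/4$ blanks remain undrawn throughout. Let $X_t$ be the value drawn at step $t$. Let $J^\sigma$ and $J^{\sigma'}$ be the sets of all indices named by the two rules.

Split $X_1,\dots,X_{N/2}$ into $K$ consecutive blocks of length $b$, and choose one block uniformly. Let $W$ be the output of $\A$ on its first $m$ non-blank values, or the default point if there are too few. For a Borel set $G\subset\cW$, define
\[
\Pi_G(\sigma,\sigma')=\PP[W\notin G]+\frac{\E|J^\sigma|-\E|J^{\sigma'}|}{500r},
\]
with $\bar S$ held fixed. There are finitely many rules. Call $G$ \emph{certified} if some mixed strategy $\sigma$ has $\Pi_G(\sigma,\sigma')<1/2$ for all $\sigma'$.

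A superset of a certified set is certified. Moreover, any two certified sets $G_0$ and $G_1$ intersect. Indeed, let their strategies play against each other and add the two payoffs. The veto terms cancel, which leaves $\PP[W\notin G_0]+\PP[W\notin G_1]<1$.

Enumerate the closed balls with positive rational radii and centers in a countable dense set. Let $\rho$ be the infimum of the radii of the certified ones. If $0<\rho<\infty$, output the center of the first certified ball of radius at most $2\rho$. If $\rho=0$, output the limit of the centers of certified balls with radii tending to zero; it exists because these balls intersect pairwise. If no ball is certified, output the default point. This defines $\hat\A$.

Now fix $\mu,\theta,\epsilon$ satisfying \eqref{eq:mildhyp}, and let $G$ be the closed ball of radius $\epsilon$ about $\theta$. If $G$ is certified, then $\rho\le\epsilon$ and every certified ball meets $G$. The output is then within $3\epsilon$ of $\theta$. It remains to show that the event
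\[
B=\{\bar S\text{ has at least }n/3\text{ blanks and }G\text{ is not certified}\}
\]
has probability at most $e^{-r}=\delta/2$.

\textbf{A rule for the first player.}
Suppose that $\bar\mu^{\otimes n}(B)>e^{-r}$. By the minimax theorem, for each $\bar S\in B$ the second player has a mixed strategy that forces $\Pi_G\ge1/2$ against every rule. Choose these strategies measurably in $\bar S$, which is possible for a finite game with measurable payoffs. From now on $\bar S\sim\bar\mu^{\otimes n}(\cdot\,|B)$, and $\sigma'$ is drawn from the strategy for $\bar S$.

Let $\cF_t$ be generated by $X_1,\dots,X_{t-1}$. We define $\sigma$ by induction on $t$. Let $M_t$ be the measure on $\cZ$ that puts mass $1/n_t$ at $z_i$ for every non-blank index $i$ that was neither drawn nor vetoed before step $t$. Let $y_t$ be the density of $\E[M_t|\cF_t]$ with respect to $\bar\mu$. At step $t$, the rule $\sigma$ vetoes all undrawn indices whose values lie in
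\[
V_t=\{z\in\cZ:\ y_t(z)>3/2\}.
\]
The set $V_t$ depends only on the values drawn so far, so this is a valid rule for each $\bar S$. The densities exist by the absolute continuity noted in the next step. Put
\[
j=\E|J^\sigma|,\qquad j'=\E|J^{\sigma'}|,\qquad u=r+j+j' .
\]
Averaging the second player's guarantee over $\bar S$ gives
\begin{equation}\label{eq:contra}
\PP[W\notin G]+\frac{j-j'}{500r}\ge\frac12 .
\end{equation}
We will contradict this.

\textbf{The first player makes few vetoes.}
Compare the joint law of $\bar S$ and the drawn indices with a \emph{reference law}, under which $\bar S\sim\bar\mu^{\otimes n}$ and the indices are drawn uniformly without replacement. Conditioning on $B$ has likelihood ratio at most $e^r$.

Fix $\bar S$ and both rules. A step with $v$ vetoed indices moves their probability evenly onto at least $n/4$ blanks. Its likelihood ratio is therefore at most $1+4v/n$. By the chain rule and convexity, the KL divergence $\mathcal D$ from the reference law satisfies
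\begin{equation}\label{eq:D}
\mathcal D\le r+\frac{4N}n(j+j')\le r+\frac{j+j'}{70}\le u .
\end{equation}

Let $V=\bigcup_{t\le N}V_t$. Vetoed indices are never drawn, so $|J^\sigma|$ is the number of indices that are never drawn and have values in $V$. Under the reference law, given the drawn indices and their values, this number is binomial with parameters $n-N$ and $\bar\mu(V)$. Hence
\[
\phi=\log(3/2)\,|J^\sigma|-\tfrac12(n-N)\bar\mu(V)
\]
satisfies $\E e^\phi\le1$ under the reference law. By the Donsker--Varadhan inequality, $\E\phi\le\mathcal D$ under the actual law.

On the other hand, the indices counted by $n_tM_t(V_t)$ belong to $J^\sigma$ and are distinct for different $t$. Therefore
\[
j\ge\sum_tn_t\,\E\int_{V_t}y_t\,d\bar\mu\ge\frac32(n-N)\,\E\bar\mu(V).
\]
It follows that $(\log\frac32-\frac13)j\le\mathcal D$, so $j\le14\mathcal D$. With \eqref{eq:D}, this gives
\begin{equation}\label{eq:j}
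j\le18r+j'/4 .
\end{equation}

\textbf{The predictive law moves slowly.}
Let $\nu_t$ be the conditional law of $X_t$ given $\cF_t$, and let $x_t=d\nu_t/d\bar\mu$. The vetoes of $\sigma$ ensure that $x_t\le3/2$ on $\cZ$. The supply of blanks ensures that $1/2\le x_t(\perp)\le2$.

An undrawn, unvetoed, non-blank index survives draw $t$ with probability $n_{t+1}/n_t$. So $\nu_t$ is a martingale, except that each newly vetoed index at step $t$ moves mass $1/n_t$ from $\cZ$ to $\perp$. Thus $x_t$ is a supermartingale on $\cZ$ and a submartingale at $\perp$. The sequence $p_t=\E\nu_t(\perp)$ is nondecreasing, and $p_N-p_1\le2u/n$.

Let $a_t=\E h(\nu_t,\bar\mu)$ and $\Phi_t=a_t+p_t$. For $s>t$, put $\psi=\sqrt{x_t}-\E[\sqrt{x_s}\,|\cF_t]$. Then $\E\int\psi\,d\bar\mu=a_s-a_t$. By concavity of the square root, $\psi\ge0$ on $\cZ$, and
\[
\psi(\perp)\ge-\frac{\E[x_s(\perp)|\cF_t]-x_t(\perp)}{2\sqrt{x_t(\perp)}} .
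\]
Hence $\E\int\psi_-\,d\bar\mu\le p_s-p_t$, and
\begin{equation}\label{eq:slow}
\E h(\nu_s,\nu_t)=\E\int\sqrt{x_t}\,\psi\,d\bar\mu\le2\,\E\int\psi_+\,d\bar\mu\le2(\Phi_s-\Phi_t).
\end{equation}
In particular, $\Phi_t$ is nondecreasing.

Under the reference law, $X_1,\dots,X_N$ are i.i.d.\ from $\bar\mu$. By \eqref{eq:D}, data processing and the chain rule, $\sum_{t\le N}a_t\le u/2$. So $a_{t^*}\le u/N$ for some $t^*>N/2$. Comparing $\Phi_t$ with $\Phi_{t^*}$, we get
\begin{equation}\label{eq:budget}
\Phi_{N/2}-\Phi_1\le\frac{2u}N,\qquad a_t\le\frac{2u}N\quad\text{for all }t\le N/2 .
\end{equation}

\textbf{The algorithm $\A$ succeeds on most blocks.}
Let $t$ be the first step of the randomly chosen block. By \eqref{eq:slow} and \eqref{eq:budget}, the expected sum of $h(\nu_s,\nu_t)$ over the steps $s$ of this block is at most
\[
\frac{2b}K\cdot\frac{2u}N=\frac{8b^2u}{N^2}.
\]
Apply Lemma \ref{lem:block} conditionally on $t$ and $\cF_t$, with $\xi=10^{-3}$, and use \eqref{eq:params}. Replacing the block by $b$ independent draws from $\nu_t$ changes $\PP[W\notin G]$ by at most $0.045+u/(2000r)$. By \eqref{eq:budget} and Markov's inequality, $h(\nu_t,\bar\mu)>h_0$ has probability at most $u/(2000r)$.

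Suppose that $h(\nu_t,\bar\mu)\le h_0$. Then $p=\nu_t(\cZ)\ge\frac12-\sqrt{2h_0}\ge\frac38$. The law $\nu=\nu_t(\cdot\,|\cZ)$ has density $x_t/(2p)\le2$ with respect to $\mu$. Since $(\sqrt{x_t}+1)^2\le5$ on $\cZ$,
\[
\chi^2(\nu\|\mu)=\frac{\mathrm{Var}_\mu(x_t)}{(2p)^2}\le\frac{16}9\cdot5\int(\sqrt{x_t}-1)^2d\mu\le36h_0\le\gamma .
\]
So $\nu\in\mathcal B_\gamma(\mu)$. Among $b=40m$ independent draws from $\nu_t$, at least $m$ are non-blank with probability at least $0.99$. On that event the first $m$ of them are i.i.d.\ from $\nu$, and \eqref{eq:mildhyp} applies. Altogether,
\[
\PP[W\notin G]\le\frac13+0.01+0.045+\frac u{1000r}\le0.39+\frac{r+j+j'}{1000r}.
\]
By \eqref{eq:j}, the left side of \eqref{eq:contra} is at most
\[
0.39+\frac{r+3j-j'}{1000r}\le0.39+0.055<\frac12 .
\]
This contradiction completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:hw}}\label{pf:hw}

Let $r=\log(1/\delta)$, and let $C_0$ be the constant of Theorem \ref{thm:mild}. Take $\gamma=2C_0r/n$ and $m=\lfloor n/(2C_0\sqrt r)\rfloor$. For large $C$, we have $\gamma\le1$ and $m\ge2$. Let $\A$ be the usual U-statistic of $g$ on $m$ samples.

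Let $\nu=(1+\varphi)\mu\in\mathcal B_\gamma(\mu)$, so that $\|\varphi\|_2^2\le\gamma$. Under $\nu$, the bias of $\A$ satisfies
\[
|\E\A-\theta|=|2\langle g_1,\varphi\rangle+\langle\varphi,g_2\varphi\rangle|\le2\|g_1\|_2\sqrt\gamma+\|g_2\|_{\rm op}\gamma .
\]
The first-order Hoeffding component of $g$ under $\nu$ is $g_1+g_2\varphi$ minus its mean. The second-order component is an orthogonal projection of $g_2$ in $L^2(\nu^{\otimes2})$. Since $\nu\le2\mu$,
\[
\mathrm{Var}(\A)\le\frac8m\big(\|g_1\|_2+\|g_2\|_{\rm op}\sqrt\gamma\big)^2+\frac{16}{m^2}\|g_2\|_2^2 .
\]
We have $1/m\le4C_0\sqrt r/n\le2\gamma$. By Chebyshev's inequality, \eqref{eq:mildhyp} holds for every positive $\epsilon$ that is at least a universal multiple of
\[
\|g_1\|_2\sqrt{r/n}+\|g_2\|_2\sqrt r/n+\|g_2\|_{\rm op}\,r/n .
\]
The estimator of Theorem \ref{thm:mild} depends on neither $\mu$ nor $\epsilon$, and the result follows. \qed

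\end{document}
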